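# Rotation Averaging on a Cycle: An Elementary Proof of the Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

When the measurements of a rotation averaging problem form a single cycle, the maximum likelihood estimate has a closed form. Moreira, Marques and Costeira prove this through a reduction to coaxial rotations and a strong duality theorem. We give a direct proof from the triangle inequality on the sphere and the formula for a sum of two cosines. It covers every cycle length and all measurements in SO(3), and it uses no duality, eigenvalues or stationarity conditions. Its equality case identifies all global optima.

## 1. Introduction

In rotation averaging, each edge $i\sim j$ of a graph carries a noisy measurement $\widetilde R_{ij}$ of the relative orientation $R_iR_j^\top$ of two unknown elements of

$$\mathrm{SO}(3)=\{R\in\mathbb R^{3\times3}: RR^\top=I_3,\ \det R=1\}.$$

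For isotropic Langevin noise, maximum likelihood leads to the non-convex problem

$$\underset{R_1,\dots,R_n\in \mathrm{SO}(3)}{\text{minimize}}\quad \sum_{i\sim j}\big\|\widetilde R_{ij}-R_iR_j^\top\big\|_F^2. \tag{1}$$

The main theorem of Moreira, Marques and Costeira [7, Theorem 4] solves (1) on a cycle graph. It says that splitting the error accumulated around the cycle into $n$ equal rotations, one per edge, is globally optimal.

**Contribution.** We prove this theorem (Theorem 3 below) in two steps. First, the residual angles of any feasible point add up to at least the angle $\gamma$ of the cycle error. Second, because $\gamma\le\pi$, the cheapest way to meet this bound is to make all the angles equal. The whole proof is in Section 4. The appendix, which that proof does not use, treats uniqueness and recovers the other cycle graph results of [7].

## 2. Related work

Closed-form distribution of the error along a cycle goes back at least to Sharp et al. [10], and an explicit solution for rotations also appears in Peters et al. [9]. We cite these two works following Boumal [1] and have not examined their proofs.

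The proofs we compare against certify optimality by semidefinite duality. Boumal [1, Theorem A.1] works in $\mathrm O(d)$. He builds a dual certificate, block-diagonalizes it, and bounds its eigenvalues using tridiagonal Toeplitz matrices. Eriksson et al. [3, Theorem 4.2] show that a stationary point on a cycle is optimal if its residual angles are at most $\pi/n$, by proving that a $3n\times3n$ matrix is positive semidefinite. Moreira et al. [7] compute stationary points for coaxial measurements, apply the theorem of [3], and reach the general case by a change of basis. Their extended version [8] keeps this route.

The ingredients of our proof are classical. Lemma 2 is the triangle inequality for the angular metric; see Hartley et al. [5]. Applying it around a cycle is standard in cycle consistency arguments, for example in Enqvist et al. [2] and Lerman and Shi [6]. Together with Jensen's inequality, it settles any cost that is increasing and convex in the angle. The cost in (1) is not convex in the angle. We handle it with the exchange argument familiar from the inequality of arithmetic and geometric means [4, §2.6]. Our contribution is the observation that these two tools suffice for (1) at every noise level.

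## 3. Problem statement

Consider a cycle on $n\ge3$ nodes with arbitrary measurements $\widetilde R_{12},\widetilde R_{23},\dots,\widetilde R_{n1}\in\mathrm{SO}(3)$. Node $n+1$ means node $1$. As in [7], stack the unknowns in a block column $R$. Let $\widetilde R$ be the symmetric $3n\times 3n$ matrix with diagonal blocks $I_3$, blocks $\widetilde R_{i,i+1}$ and $\widetilde R_{i+1,i}=\widetilde R_{i,i+1}^\top$ on the edges, and zeros elsewhere. The problem is

$$\underset{R\in\mathrm{SO}(3)^n}{\text{minimize}}\quad f(R):=-\operatorname{tr}\big(R^\top\widetilde RR\big). \tag{2}$$

It is equivalent to (1), whose objective equals $f(R)+9n$.

Write $\angle(A)\in[0,\pi]$ for the angle of a rotation $A$, so that $\operatorname{tr}A=1+2\cos\angle(A)$. The *residuals* of a point $R$ are the rotations

$$Q_i:=R_i^\top\widetilde R_{i,i+1}R_{i+1},\qquad i=1,\dots,n.$$

Expanding (2) block by block gives

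$$f(R)=-3n-2\sum_{i=1}^n\operatorname{tr}Q_i=-5n-4\sum_{i=1}^n\cos\angle(Q_i). \tag{3}$$

## 4. Cycle graphs: optimality of the closed form

**Cycle error.** Set

$$P_1:=I_3,\qquad P_i:=\widetilde R_{12}\cdots\widetilde R_{i-1,i}\quad(2\le i\le n),\qquad E:=P_n\widetilde R_{n1}.$$

Write the cycle error $E$ as the rotation by $\gamma\in[0,\pi]$ about a unit vector $u$, and let $E_0$ be the rotation by $\gamma/n$ about $u$. Then $E_0^n=E$. When $\gamma\in\{0,\pi\}$, any admissible $u$ may be chosen. The signed angles $\gamma\in[-\pi,\pi]$ of [7] give the same matrices $E_0$, since changing the signs of both $u$ and $\gamma$ changes neither $E$ nor $E_0$.

### 4.1. Two inequalities for angles

**Lemma 1.** *If $\gamma,\theta_1,\dots,\theta_n\in[0,\pi]$ and $\sum_i\theta_i\ge\gamma$, then $\sum_i\cos\theta_i\le n\cos(\gamma/n)$.*

*Proof.* The cosine is decreasing on $[0,\pi]$, so we may first lower the angles, keeping them nonnegative, until their sum is $\gamma$. If they are not all equal to their mean $a:=\gamma/n$, two of them satisfy $s<a<t$. Replace these two by $a$ and $s+t-a$, which have the same sum and lie between $s$ and $t$. In the identity

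$$\cos s+\cos t=2\cos\frac{s+t}{2}\,\cos\frac{t-s}{2},$$

the first cosine on the right is unchanged, and it is nonnegative because $s+t\le\gamma\le\pi$. The second one increases. So the sum of the cosines does not decrease. Each replacement raises the number of angles equal to $a$, and after finitely many steps they all equal $a$. ∎

**Lemma 2.** *For $A,B\in\mathrm{SO}(3)$, we have $\angle(AB)\le\angle(A)+\angle(B)$.*

*Proof.* Let $d(x,y)=\arccos(x^\top y)$ be the distance on the unit sphere. If $A$ has unit axis $w$ and angle $\theta$, then every unit vector $x$ satisfies

$$x^\top Ax=\cos\theta+(1-\cos\theta)(w^\top x)^2. \tag{4}$$

Hence $\angle(A)=\max_x d(x,Ax)$. The claim follows from

$$d(x,ABx)\le d(x,Bx)+d(Bx,ABx)\le\angle(B)+\angle(A).\qquad ∎$$

### 4.2. The global optimum in SO(3)

**Theorem 3** ([7, Theorem 4]). *For every cycle graph and all measurements in $\mathrm{SO}(3)$, the point*

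$$R_i^\ast=P_i^\top E_0^{\,i-1},\qquad i=1,\dots,n, \tag{5}$$

*is a global minimizer of (2). The minimum is $-5n-4n\cos(\gamma/n)$.*

*Proof.* For any $R\in\mathrm{SO}(3)^n$, the product of the residuals telescopes:

$$Q_1Q_2\cdots Q_n=R_1^\top ER_1.$$

This rotation has angle $\gamma$, so $\sum_i\angle(Q_i)\ge\gamma$ by Lemma 2. Lemma 1 and (3) now give

$$f(R)\ge-5n-4n\cos(\gamma/n).$$

Since $P_i\widetilde R_{i,i+1}=P_{i+1}$ for $i<n$, and $R_1^\ast=I_3$, the residuals of $R^\ast$ are

$$Q_i=E_0^{1-i}P_{i+1}P_{i+1}^\top E_0^{\,i}=E_0\quad(i<n),\qquad Q_n=E_0^{1-n}E=E_0. \tag{6}$$

Each has angle $\gamma/n$, so by (3) the point $R^\ast$ attains the bound. ∎

The fact that a rotation angle never exceeds $\pi$ takes the place of concavity in this argument. Lemma 1 would fail for $\gamma=2\pi$: the angles $0,\pi,\pi$ have cosine sum $-1$, whereas $3\cos(2\pi/3)=-3/2$.

The equality case of the proof gives all the optima. Because $f(RG)=f(R)$ for $G\in\mathrm{SO}(3)$, we may fix $R_1=I_3$. For uniqueness obtained by duality, see [1].

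**Corollary 4.** *If $\gamma<\pi$, then (5) is the only minimizer with $R_1=I_3$. If $\gamma=\pi$, there are exactly two, given by (5) for the axes $u$ and $-u$.*

For completeness, we also record the remaining cycle graph results of [7], along with the dual certificate that its proof takes from [3]. For $k=0,\dots,n-1$, let $E_k$ be the rotation by $(\gamma-2k\pi)/n$ about $u$.

**Proposition 5** ([7], [3]).

*(a) Each point $R_i=P_i^\top E_k^{\,i-1}$ is stationary for (2) and has cost $-3n-2n\operatorname{tr}E_k$.*

*(b) The spectrum of $\widetilde R$ consists of the numbers $1+2\cos\frac{\gamma-2k\pi}{n}$ and $1+2\cos\frac{2k\pi}{n}$, for $k=0,\dots,n-1$.*

*(c) The block diagonal matrix $\Lambda$ with blocks $\Lambda_i=P_i^\top(I_3+E_0+E_0^\top)P_i$ satisfies $(\Lambda-\widetilde R)R^\ast=0$ and $\Lambda-\widetilde R\succeq0$.*

Both statements are proved in Section 6.

## 5. Conclusion

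The closed form for cycle graphs follows from a single constraint on the residual angles and a scalar inequality. Compared with [7, 8], the argument removes the coaxial case, the Lagrangian, the change of basis and the strong duality theorem. Compared with [1, 3], it removes the dual certificate and the proof that it is positive semidefinite. The argument does rely on the trace of a rotation being a function of one angle, so it does not replace the treatment of higher dimensions in [1].

## 6. Appendix

### 6.1. Proof of Corollary 4

Let $R$ be a minimizer with $R_1=I_3$. Its residual angles give equality in Lemma 1. In the proof of that lemma, any lowering strictly increases the sum of the cosines. So does the last replacement, if there is one, because it has $s+t=2\gamma/n<\pi$. Hence $\angle(Q_i)=\gamma/n$ for all $i$. If $\gamma=0$, then every $Q_i$ equals $I_3=E_0$.

Suppose $\gamma>0$. Choose a unit vector $x_n\perp u$ and put $x_{i-1}:=Q_ix_i$ for $i=n,\dots,1$. Then $x_0=Ex_n$ is at distance $\gamma$ from $x_n$, while each of the $n$ steps has length at most $\gamma/n$. The spherical polygon $x_n,\dots,x_0$ is therefore a shortest path. In other words, it is an arc of a great circle, cut into $n$ pieces of length $\gamma/n$.

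Each $Q_i$ thus moves $x_i$ by its full angle. By (4), its axis is perpendicular to $x_i$, and hence also to $x_{i-1}=Q_ix_i$. These two vectors span the plane of the great circle. So every $Q_i$ is the rotation by $\gamma/n$ about the same unit normal $w$ of that plane, oriented by the direction of travel. Their product $E$ is the rotation by $\gamma$ about $w$. This forces $w=u$ if $\gamma<\pi$, and $w=\pm u$ if $\gamma=\pi$.

In all cases the residuals determine $R$, through $R_{i+1}=\widetilde R_{i,i+1}^\top R_iQ_i$. By (6), $R$ is the point (5) for the corresponding axis. When $\gamma=\pi$, both axes give minimizers by Theorem 3, and these differ because their residuals differ. ∎

### 6.2. Proof of Proposition 5

(a) The computation (6) uses only $E_0^n=E$. Since $E_k^n=E$, all residuals of the given point equal $E_k$, and (3) gives the cost. Now replace $R_i$ by $R_ie^{t\Omega}$, with $\Omega$ skew-symmetric. The derivative of $f$ at $t=0$ is $-2\operatorname{tr}\big((Q_{i-1}-Q_i)\Omega\big)=0$, where $Q_0:=Q_n$.

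(b) We use a complex form of the eigenvectors in [7]. The rotations about $u$ share an orthonormal eigenbasis of $\mathbb C^3$. Its three vectors $v$ satisfy $E_0v=e^{\mathrm i\varphi/n}v$ and $Ev=e^{\mathrm i\varphi}v$, with $\varphi=0,\gamma,-\gamma$ respectively. For each such $v$ and each $z=e^{\mathrm i(\varphi-2k\pi)/n}$, define $y\in\mathbb C^{3n}$ by its blocks

$$y_j:=z^{j-1}P_j^\top v,\qquad j=1,\dots,n.$$

Then $\widetilde R_{j,j+1}y_{j+1}=zy_j$ on every edge. On the last edge this reads $\widetilde R_{n1}v=P_n^\top Ev=z^nP_n^\top v$. It follows that $\widetilde R_{j+1,j}y_j=z^{-1}y_{j+1}$, and so

$$\widetilde Ry=(1+z+z^{-1})y=\Big(1+2\cos\frac{\varphi-2k\pi}{n}\Big)y.$$

The inner product of two of these vectors is $\langle v,v'\rangle\sum_{j}(\bar zz')^{j-1}$, which vanishes unless $v=v'$ and $z=z'$. The $3n$ vectors therefore form a basis. The cases $\varphi=\gamma$ and $\varphi=-\gamma$ give the same set of eigenvalues, which proves (b).

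(c) By (6), the $i$-th block of $\widetilde RR^\ast$ is $R_i^\ast(I_3+E_0+E_0^\top)=\Lambda_iR_i^\ast$. Each basis vector in (b) satisfies $\Lambda y=(1+2\cos(\varphi/n))y$. The eigenvalues of the symmetric matrix $\Lambda-\widetilde R$ are thus

$$2\cos\frac{\varphi}{n}-2\cos\frac{\varphi-2k\pi}{n}.$$

They are nonnegative because, for $|\varphi|\le\pi$, no $n$-th root of $e^{\mathrm i\varphi}$ is closer to $1$ than $e^{\mathrm i\varphi/n}$. ∎
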